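# Sufficient statistics below the approximate rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family of statistics is *sufficient* for a loss if its expectations under any label distribution determine an $\varepsilon$-optimal action. Gopalan, Okoroafor, Raghavendra, Shetty and Singhal introduced this notion for omniprediction. They bounded the number of statistics by the approximate rank of the loss, which is what it takes to estimate the loss of every action. We ask whether acting takes fewer statistics than estimating.

For the loss $|y-t|^p$ on an interval we determine the number of sufficient statistics up to a constant factor, and find a threshold at $p=3/2$. Below the threshold it has the order of the approximate rank, $\varepsilon^{-2/(2p+1)}$. At the threshold it is smaller by a factor $\log^{1/4}(1/\varepsilon)$. Above it, for $p$ not an even integer, it has order $\varepsilon^{-1/(2p-1)}$. We also find the exact order for $p>1$ in every fixed dimension.

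Our main construction shows that $\tilde\Theta(d/\varepsilon)$ statistics are necessary and sufficient for the geometric median in $\mathbb R^d$, $d\ge2$, although the exponent of the approximate rank tends to $2$ as $d$ grows. Behind these results is a characterization: for convex losses with an unknown linear price, sufficiency amounts to approximation with a pointwise allowance equal to the Bregman divergence of the loss.

## 1 Introduction

A forecaster of a real-valued label cannot report its whole distribution. A natural substitute is a short list of expectations $\mathbb E[s_1(y)],\dots,\mathbb E[s_n(y)]$, from which a decision maker chooses an action $t$. In the motivating example of [GORSS24], $y$ is the demand for an item and $t$ is the amount stocked. The loss is $ct-\min(t,y)$, where the price $c$ is revealed only after the forecast is made.

That paper calls a family of statistics sufficient if its expectations determine a nearly optimal action, and asks how small such a family can be. It then builds statistics whose span uniformly approximates every function $\ell(\cdot,t)$. The least number that can do this is the approximate rank, or approximate dimension, of the loss family. For convex Lipschitz functions on an interval it is shown to be $\tilde\Theta(\varepsilon^{-2/3})$.

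Uniform approximation gives the decision maker more than was asked for, since it reveals the expected loss of every action. A lower bound on approximate rank therefore says nothing directly about sufficiency. This leaves a basic question.

> *Does it take fewer statistics to choose a good action than to estimate the losses?*

One can create a gap artificially, by adding complicated actions that are never optimal. We study the classical losses $\|y-t\|^p$, for which every action is the unique optimum under some distribution.

### 1.1 The number of sufficient statistics

Write $\mathrm{suff}_\varepsilon$ for the least number of statistics that determine an $\varepsilon$-optimal action under every distribution, with arbitrary post-processing. Write $\dim_\varepsilon$ for the approximate dimension. Formal definitions are in Section 2. Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $\ell_p(y,t)=\|y-t\|^p$ for $y,t\in\mathbb B$.

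**Power losses.** When $p$ is an even integer, finitely many moments suffice. In all other cases we have the following.

**Theorem 1.1.** *Fix $d\ge1$ and $p\ge1$, with $p$ not an even integer. As $\varepsilon\to0$, we have $\dim_\varepsilon(\ell_p)=\Theta(\varepsilon^{-2d/(d+2p)})$, whereas*

$$
\mathrm{suff}_\varepsilon(\ell_p)=
\begin{cases}
\Theta\big(\varepsilon^{-2/(2p+1)}\big) & d=1,\ p<3/2,\\[2pt]
\Theta\big(\varepsilon^{-1/2}\log^{-1/4}(1/\varepsilon)\big) & d=1,\ p=3/2,\\[2pt]
\Theta\big(\varepsilon^{-d/(d+2p-2)}\big) & d=1,\ p>3/2,\ \text{ or }\ d\ge2,\ p>1.
\end{cases}
$$

The formula for $\dim_\varepsilon$ is of a classical type and is included for comparison. The bounds on $\mathrm{suff}_\varepsilon$ are the new part. For example, minimizing the cubic loss on an interval takes $\Theta(\varepsilon^{-1/5})$ statistics, while estimating it takes $\Theta(\varepsilon^{-2/7})$. The case $d=p=1$ shows that the exponent $2/3$ of [GORSS24] cannot be improved by any post-processing, even for the single loss $|y-t|$.

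**The geometric median.** The remaining case, $p=1$ and $d\ge2$, is the hardest. Here we also determine the dependence on $d$.

**Theorem 1.2.** *For all $d\ge2$ and all $\varepsilon$ below an absolute constant,*

$$
\Omega\Big(\frac{d}{\varepsilon\log^{3/2}(1/\varepsilon)}\Big)\le \mathrm{suff}_\varepsilon(\ell_1)\le \frac d\varepsilon\log^{O(1)}(d/\varepsilon).
$$

*Moreover, for $0<\delta\le\varepsilon$, there are $(d/\varepsilon)\log^{O(1)}(d/\delta)$ statistics that determine, for every distribution on $\mathbb B$, a point whose expected loss is at most $(1+\varepsilon)\,\mathrm{opt}+\delta$.*

In particular, one fixed linear sketch with $(d/\varepsilon)\log^{O(1)}(dN\Delta/\varepsilon)$ rows determines a $(1+\varepsilon)$-approximate geometric median of any $N$ points of $[\Delta]^d$ that are not all equal. The randomized sketch of [BIPRW16, Theorem F.5] uses $O(d^2\varepsilon^{-2}\log(d/\varepsilon))$ rows.

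**A replacement for approximate rank.** Suppose the losses in $\mathcal L$ are convex in an action $t\in\mathbb R^d$. Let $\mathcal L^+$ consist of all losses $\ell(y,t)+\langle c,t\rangle$ with $\ell\in\mathcal L$ and $c\in\mathbb R^d$, so that the price is unknown, as it is for the retailer. The *Bregman dimension* $\mathrm{bdim}_\varepsilon$ is the number of statistics needed to approximate each difference $\ell(y,t')-\ell(y,t)$ to within $\varepsilon$ plus the Bregman divergence of $\ell(y,\cdot)$ from $t$ to $t'$.

**Theorem 1.3.** *For every family $\mathcal L$ of convex losses with actions in $\mathbb R^d$,*

$$
\mathrm{bdim}_{2\varepsilon}(\mathcal L)\ \le\ \mathrm{suff}_\varepsilon(\mathcal L^+)\ \le\ \mathrm{bdim}_{\varepsilon/\lceil\log_2(d+1)\rceil}(\mathcal L).
$$

It follows that, for Lipschitz losses with unknown prices, statistics that suffice for acting to accuracy $\varepsilon$ also estimate loss differences to accuracy $O(\sqrt\varepsilon)$. The exponent $1/2$ is best possible.

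**Omniprediction.** A multicalibrated predictor of any sufficient family is an omnipredictor, and for convex losses sufficiency is also necessary (Section 5). The theorems above therefore give the number of statistics that such a predictor must output. All our bounds are information-theoretic. We make no claim about the running time of the post-processing.

### 1.2 Overview of technical contributions

**Curvature pays for error.** Suppose two distributions have the same statistics but different optimal actions. Their regrets for using each other's action bound the curvature of the loss between the two actions. Any approximation error that is a small multiple of this curvature can therefore be absorbed. By duality, and by choosing the price suitably, we show that essentially no other error can be absorbed.

**The threshold.** The intuition for $p=3/2$ is as follows. On an interval, $n$ statistics can miss a rearrangement of mass $n^{-1/2}$ inside a window of length $1/n$. This mass creates curvature about $n^{-1/2}n^{2-p}$, while the rest of the distribution creates curvature about $1$. When $p<3/2$ the hidden mass controls the optimal action within its window. When $p>3/2$ it only nudges that action.

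**The median.** The Euclidean norm has no curvature in the radial direction. For labels near the line through $t$ and $t'$ there is thus almost no allowance, and one family of statistics must handle all lines at once. We write the norm as an average of one-dimensional absolute losses and sample directions at many scales. For each line, we reweight the samples so that the main sampling error vanishes to second order along that line.

### 1.3 Organization

Section 2 proves Theorem 1.3. Section 3 proves Theorem 1.1 and the lower bound of Theorem 1.2. Section 4 constructs the statistics for the median. Section 5 treats omniprediction, and Section 6 discusses related work.

## 2 Sufficient statistics and Bregman approximations

### 2.1 Losses, statistics and regret

Labels lie in a standard Borel space $\mathcal Y$, and actions lie in a compact convex set $\mathcal A\subset\mathbb R^d$. A *convex loss* is a function $\ell:\mathcal Y\times\mathbb R^d\to\mathbb R$ that is measurable in $y$, convex in $t$, and bounded when $t$ ranges over a compact set. For a distribution $\mu$ on $\mathcal Y$, put

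$$
\ell(\mu,t)=\mathbb E_\mu\ell(y,t),\qquad \mathrm{opt}(\mu)=\min_{t\in\mathcal A}\ell(\mu,t),\qquad \mathrm{reg}(\mu,t)=\ell(\mu,t)-\mathrm{opt}(\mu).
$$

A family $\mathcal S$ of $n$ statistics is a bounded measurable map $s=(s_1,\dots,s_n):\mathcal Y\to\mathbb R^n$. Let $V_{\mathcal S}$ be the span of $1,s_1,\dots,s_n$. We write $\mu\sim\nu$ if $\mathbb E_\mu s=\mathbb E_\nu s$, and call the equivalence classes *fibers*.

**Definition 2.1.** $\mathcal S$ is *$\varepsilon$-sufficient* for $\mathcal L$ if for each $\ell\in\mathcal L$ there is a map $k_\ell:\mathbb R^n\to\mathcal A$ such that $\mathrm{reg}(\mu,k_\ell(\mathbb E_\mu s))\le\varepsilon$ for all $\mu$. The least such $n$ is $\mathrm{suff}_\varepsilon(\mathcal L)$. The least $n$ for which every $\ell(\cdot,t)$ is uniformly within $\varepsilon$ of $V_{\mathcal S}$ is $\dim_\varepsilon(\mathcal L)$.

Minimizing the approximate loss shows that $\mathrm{suff}_{2\varepsilon}\le\dim_\varepsilon$, as in [GORSS24].

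For $t,t'\in\mathcal A$, define three functions of the label:

$$
\begin{aligned}
D(y)&=\ell(y,t')-\ell(y,t),\\
B(y)&=D(y)-\ell'(y,t;t'-t),\\
J(y)&=\ell(y,t)+\ell(y,t')-2\ell\big(y,\tfrac{t+t'}2\big).
\end{aligned}
$$

Here $\ell'(y,t;u)$ is the one-sided derivative in $t$ along $u$. The Bregman divergence $B$ and the midpoint gap $J$ are nonnegative. A price changes $D$ by a constant and leaves $B$ and $J$ unchanged. Directional derivatives commute with expectations, by dominated convergence.

**Definition 2.2.** $\mathcal S$ is an *$\varepsilon$-Bregman basis* for $\mathcal L$ if for all $\ell\in\mathcal L$ and $t,t'\in\mathcal A$ there is $g\in V_{\mathcal S}$ with $|D-g|\le\varepsilon+B$ pointwise. Its least size is $\mathrm{bdim}_\varepsilon(\mathcal L)$.

### 2.2 The characterization

**Lemma 2.3 (Duality).** *Let $f$ and $w\ge0$ be functions on $\mathcal Y$. Suppose $|\mathbb E_\mu f-\mathbb E_\nu f|\le\mathbb E_\mu w+\mathbb E_\nu w$ for all finitely supported $\mu\sim\nu$. Then some $g\in V_{\mathcal S}$ satisfies $|f-g|\le w$.*

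*Proof.* Suppose the constraints are infeasible on a finite set of labels. Farkas' lemma gives a signed measure $\sigma$ on that set which annihilates $V_{\mathcal S}$ and has $\int f\,d\sigma>\int w\,d|\sigma|$. Since $1\in V_{\mathcal S}$, its positive and negative parts have equal mass. Normalizing them contradicts the hypothesis.

So every finite subsystem is feasible. Its solution set is compact once it includes a finite set of labels on which restriction is injective on $V_{\mathcal S}$. The finite intersection property finishes the proof. ∎

**Lemma 2.4.** *Let $\mathcal S$ be $\varepsilon$-sufficient for $\ell$, let $\mu\sim\nu$, and let $t$ be optimal for $(\mu+\nu)/2$. Then for every $t'\in\mathcal A$,*

$$
|\mathbb E_\mu D-\mathbb E_\nu D|\le4\varepsilon+\mathbb E_\mu D+\mathbb E_\nu D .
$$

*Proof.* Some action has regret at most $\varepsilon$ under both distributions, so $\mathrm{reg}(\mu,t)+\mathrm{reg}(\nu,t)\le2\varepsilon$. Hence $\mathbb E_\mu D$ and $\mathbb E_\nu D$ are both at least $-2\varepsilon$. Now use $|a-b|=a+b-2\min(a,b)$. ∎

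*Proof of Theorem 1.3.* Let $\mathcal S$ be $\varepsilon$-sufficient for $\mathcal L^+$. Fix $\ell,t,t'$ and $\mu\sim\nu$, and put $H=\ell(\frac{\mu+\nu}2,\cdot)$. Choose a subgradient $c\in\partial H(t)$ with $\langle c,t'-t\rangle=H'(t;t'-t)$. For the loss $\ell-\langle c,\cdot\rangle$, the action $t$ is optimal under $(\mu+\nu)/2$. Applied to this loss, Lemma 2.4 reads

$$
|\mathbb E_\mu D-\mathbb E_\nu D|\le4\varepsilon+\mathbb E_\mu B+\mathbb E_\nu B .
$$

By Lemma 2.3, $\mathcal S$ is a $2\varepsilon$-Bregman basis.

Conversely, let $\mathcal S$ be an $\varepsilon$-Bregman basis for $\mathcal L$, and hence for $\mathcal L^+$. Fix a loss in $\mathcal L^+$. Let $\mu\sim\nu$, and let $t$ minimize $H$ on $\mathcal A$. For every $t'$ we have $H'(t;t'-t)\ge0$, so

$$
|\mathbb E_\mu D-\mathbb E_\nu D|\le2\varepsilon+\mathbb E_\mu B+\mathbb E_\nu B\le2\varepsilon+\mathbb E_\mu D+\mathbb E_\nu D .
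$$

Thus both expectations of $D$ are at least $-\varepsilon$, and $t$ is $\varepsilon$-optimal for both $\mu$ and $\nu$. Consequently, for $\lambda\in[0,1]$,

$$
\mathrm{opt}(\lambda\mu+(1-\lambda)\nu)\le\lambda\,\mathrm{opt}(\mu)+(1-\lambda)\,\mathrm{opt}(\nu)+\varepsilon .
$$

Fibers are convex. Take $\mu_0,\dots,\mu_d$ in one fiber and a probability vector $(\lambda_i)$. Splitting the indices in half repeatedly gives

$$
\min_t\sum_i\lambda_i\,\mathrm{reg}(\mu_i,t)=\mathrm{opt}\Big(\sum_i\lambda_i\mu_i\Big)-\sum_i\lambda_i\,\mathrm{opt}(\mu_i)\le\varepsilon':=\varepsilon\lceil\log_2(d+1)\rceil. \tag{1}
$$

By the minimax theorem, $\mu_0,\dots,\mu_d$ have a common $\varepsilon'$-optimal action. The sets of $\varepsilon'$-optimal actions are compact and convex in $\mathbb R^d$. Helly's theorem therefore gives an action common to the whole fiber. ∎

**Corollary 2.5.** *Suppose the losses are $1$-Lipschitz in $t$ and $\mathcal A\subseteq\mathbb B$. If $\mathcal S$ is $\varepsilon$-sufficient for $\mathcal L^+$ and $\varepsilon\le1$, then every difference $D$ is uniformly within $8\sqrt\varepsilon$ of $V_{\mathcal S}$.*

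*Proof.* Cut $[t,t']$ into $m=\lceil\varepsilon^{-1/2}\rceil$ equal pieces and add their Bregman approximations. The divergence on a piece is at most its length times the increase in slope across it. The divergences thus sum to at most $4/m$, and the total error is at most $2m\varepsilon+4/m$. ∎

For our constructions, the following variant is more convenient.

**Lemma 2.6 (Midpoint criterion).** *Let $\mu\sim\nu$ have optimal actions $t$ and $t'$ respectively. If some $g\in V_{\mathcal S}$ satisfies $|D-g|\le w+J/2$, then*

$$
\mathrm{reg}(\mu,t')+\mathrm{reg}(\nu,t)\le2(\mathbb E_\mu w+\mathbb E_\nu w).
$$

*In particular, if such a $g$ exists for all $t,t'$ with $w=\varepsilon$, then $\mathcal S$ is $4\varepsilon$-sufficient for $\{\ell\}^+$.*

*Proof.* The sum of the regrets is $R=\mathbb E_\mu D-\mathbb E_\nu D$. The midpoint is no better than the optimum, so $\mathbb E_\mu J\le\mathrm{reg}(\mu,t')$ and $\mathbb E_\nu J\le\mathrm{reg}(\nu,t)$. Since $\mathbb E_\mu g=\mathbb E_\nu g$, we get $R\le\mathbb E_\mu w+\mathbb E_\nu w+R/2$. For the last claim, act optimally for any one distribution in the fiber. ∎

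The upper bounds of Theorem 1.1 will therefore hold with unknown prices too. Letting $d\to\infty$ there shows that the exponent $1/2$ in Corollary 2.5 cannot be increased.

## 3 Power losses

In this section, constants may depend on $d$ and $p$ unless stated otherwise.

### 3.1 Constructing the statistics

We start with a standard construction from Reed–Solomon codes.

**Lemma 3.1.** *For fixed $\lambda$ and every $m$, the space $\mathbb R^{O(m)}$ contains at least $m^\lambda$ orthonormal systems of $m$ vectors each, such that vectors from different systems have inner product $O(m^{-1/2})$ in absolute value.*

*Proof.* Take a prime $q\ge\sqrt m$ with $q=O(\sqrt m)$. For each polynomial $P\in\mathbb F_q[x]$ of degree at most $\lceil2\lambda\rceil$ with $P(0)=0$, the vectors

$$
v_{P,a,b}(x,z)=q^{-1/2}e^{2\pi ibx/q}\,\mathbf 1[z=P(x)+a],\qquad a,b\in\mathbb F_q,
$$

are orthonormal in $\mathbb C^{q^2}=\mathbb R^{2q^2}$. For different $P$, two supports meet in at most $\lceil2\lambda\rceil$ points. ∎

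The next lemma approximates a singular function while controlling where the error falls.

**Lemma 3.2.** *Let $\Phi$ be smooth on $\mathbb R^d\setminus\{0\}$ and positively homogeneous of degree $a>0$. Fix $M>a+1$. For large $n$ there is a space $V$ of bounded functions, of dimension $O(n)$, with the following properties. Here $t,y\in\mathbb B$ and $r=\|y-t\|$.*

1. *For each $t$, some $g_t\in V$ satisfies $|\Phi(y-t)-g_t(y)|\le Cn^{-1/2-a/d}\,r^{a/2}+Cn^{-M}$.*
2. *If $d=1$, then for each $t$, some $g'_t\in V$ satisfies $|\Phi(y-t)-g'_t(y)|\le Cn^{-1/2-a}\big((r+n^{-1/4})\log n\big)^{-1/2}$.*

*Both approximants depend continuously on $t$.*

*Proof.* Let $k$ be a large constant, chosen last. Partition $[-2,2)^d$ into dyadic cubes of side $2^{-j}$. Let $\Pi_j$ be the orthogonal projection onto functions that are polynomials of degree less than $k$ on each cube. Put $f=\Phi(\cdot-t)$. By homogeneity near $t$ and Taylor's theorem elsewhere, on a cube $Q$ of level $j$ we have

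$$
|f-\Pi_jf|\le C2^{-ja}\big(1+2^j\operatorname{dist}(t,Q)\big)^{a-k}.
$$

Write $(\Pi_j-\Pi_{j-1})f=\sum_{Q,i}c_{Q,i}\psi_{Q,i}$, where the $\psi_{Q,i}$ are the monomials rescaled to $Q$, supported on $Q$ and bounded by $1$. Then, for $R\ge2^{-j}$,

$$
\sum_{Q,i}|c_{Q,i}|\le C2^{-ja},\qquad \sum_{\operatorname{dist}(t,Q)\ge R}\ \sum_i|c_{Q,i}|\le C(2^jR)^{a+d-k}. \tag{2}
$$

Let $j_0=\lfloor d^{-1}\log_2n\rfloor$ and $j_1=\lceil(M/a)\log_2n\rceil$. Put the range of $\Pi_{j_0}$ into $V$. Discarding $f-\Pi_{j_1}f$ costs $O(n^{-M})$. Each level $j_0<j\le j_1$ gets the budget $m_j=\lceil n2^{-\beta(j-j_0)}\rceil$. The constant $\beta>0$ is so small that $m_j\ge\sqrt n$ and $\beta(1+a/d)<a$. The budgets sum to $O(n)$.

Given unit vectors $v_Q\in\mathbb R^{O(m_j)}$ for the cubes of level $j$, add to $V$ the coordinates of $\sum_Q\psi_{Q,i}v_Q$, for each $i$. Take the inner product of this vector with $\sum_Qc_{Q,i}v_Q$ and sum over $i$. This approximates $(\Pi_j-\Pi_{j-1})f$, and the error at a point $y$ of the cube $Q_y$ is at most

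$$
\sum_{Q\ne Q_y}\sum_i|c_{Q,i}|\,|\langle v_Q,v_{Q_y}\rangle|. \tag{3}
$$

It remains to choose the vectors. The two parts use different choices, and $V$ includes both.

*Part 1.* Group the cubes into cubical blocks of $\lfloor m_j^{1/d}\rfloor^d$ cubes. A block has side $R_j=\Theta(2^{-j}m_j^{1/d})$. There are $m_j^{O(1)}$ blocks, so Lemma 3.1 gives each its own orthonormal system. Color the blocks by the parities of their coordinates, and put the $2^d$ colors in orthogonal spaces. Distinct cubes at distance less than $R_j$ now have orthogonal vectors.

If $r\le R_j/2$, only cubes at distance at least $R_j/2$ from $t$ contribute to (3). By (2), the error is $O(n^{-M-1})$ when $k$ is large. If $r>R_j/2$, the error is at most

$$
C2^{-ja}m_j^{-1/2}\le C2^{-ja}m_j^{-1/2}(r/R_j)^{a/2}\le C2^{-ja/2}m_j^{-1/2-a/(2d)}r^{a/2}.
$$

By the choice of $\beta$, these bounds decrease geometrically in $j$. Their sum is $O(n^{-1/2-a/d}r^{a/2})$.

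*Part 2.* Let $K=\lfloor\frac14\log_2n\rfloor$. For each $R\in\{2^{-1},\dots,2^{-K}\}$, give each dyadic interval of length $R$ its own space of dimension $O(m_jR/K)$. Since $m_jR/K\ge n^{1/5}$, Lemma 3.1 gives the level-$j$ cells inside it unit vectors $v_Q^R$ with inner products $O(\sqrt{K/(m_jR)})$. Put $v_Q=K^{-1/2}\bigoplus_Rv_Q^R$. The total dimension is $O(m_j)$. For $Q\ne Q'$, only lengths $R\ge\operatorname{dist}(Q,Q')$ contribute, so

$$
|\langle v_Q,v_{Q'}\rangle|\le C\big(m_jK(\operatorname{dist}(Q,Q')+n^{-1/4})\big)^{-1/2}.
$$

Cells farther than $n^{-1/4}$ from $t$ contribute $O(n^{-M-1})$ to (3). For the others, $\operatorname{dist}(Q,Q_y)+n^{-1/4}=\Theta(r+n^{-1/4})$. Finally, $\sum_j2^{-ja}m_j^{-1/2}=O(n^{-1/2-a})$. ∎

*Proof of the upper bounds in Theorem 1.1.* Taking $\Phi=\|\cdot\|^p$ bounds $\dim_\varepsilon$. This also settles the case $d=1$, $p<3/2$.

Now let $p>1$. Put $h=\|t'-t\|$, $t_\tau=t+\tau(t'-t)$ and $\bar r=\|y-t\|+h\le4$. The Hessian of $\|z\|^p$ is at least $c\|z\|^{p-2}I$. For at least half of the values $\tau\in[1/4,3/4]$ we have $\|y-t_\tau\|\ge h/8$, and then $\bar r/17\le\|y-t_\tau\|\le\bar r$. Therefore

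$$
J(y)\ge ch^2\int_0^1\min(\tau,1-\tau)\|y-t_\tau\|^{p-2}d\tau\ge c'h^2\bar r^{\,p-2}. \tag{4}
$$

Apply Lemma 3.2 to the partial derivatives of $\|\cdot\|^p$, with $a=p-1$ and $M$ large. Put $\eta=n^{-1/2-(p-1)/d}$. Integrating the approximants along $[t,t']$ gives $g\in V$ with

$$
|D-g|\le Ch\eta\,\bar r^{(p-1)/2}+Cn^{-M}\le J/2+O(\eta^2). \tag{5}
$$

The last step uses (4) and the AM–GM inequality. By Lemma 2.6, $O(n)$ statistics give regret $O(n^{-(d+2p-2)/d})$.

Finally, let $d=1$ and $p=3/2$, so that $\eta=1/n$. Fix a large constant $C_1$. If $h\le C_1\eta/\sqrt{\log n}$, the first inequality in (5) gives error $O(\eta^2/\sqrt{\log n})$. Otherwise we integrate the approximants of Part 2. The error is at most

$$
\frac{Ch\eta}{\sqrt{\log n}}\int_0^1|y-t_\tau|^{-1/2}d\tau\le\frac{C'h\eta}{\sqrt{\bar r\log n}}\le J/2,
$$

by (4). So the regret is $O(n^{-2}/\sqrt{\log n})$. ∎

### 3.2 Lower bounds

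The lower bounds hold without prices, because a price can be imitated by mixing in labels far from $t$. Fix a unit vector $e$, and let $\Psi(z)=p\|z\|^{p-2}\langle z,e\rangle$ be the derivative of $\|z\|^p$ along $e$.

**Lemma 3.3.** *Let $\mathcal S$ be $\varepsilon$-sufficient for $\ell_p$. For $\|t\|\le1/2$ and $0<h\le1/4$ there is $g_t\in V_{\mathcal S}$ such that, whenever $r=\|y-t\|\ge2h$,*

$$
|\Psi(y-t)-g_t(y)|\le C\big(\varepsilon/h+h+hr^{p-2}\big).
$$

*The constant $C$ depends only on $p$.*

*Proof.* Put $t'=t+he$. Given $\mu\sim\nu$, choose the subgradient $c$ as in the proof of Theorem 1.3. It satisfies $\|c\|\le p2^{p-1}$. A label at distance $1/2$ from $t$ has a loss gradient of norm $p2^{1-p}$. So there is a distribution $\xi$ on two antipodal such labels with $\nabla_t\ell(\xi,t)=-4^{1-p}c$.

Put $\kappa=1/(1+4^{p-1})$. The distributions $\kappa\mu+(1-\kappa)\xi$ and $\kappa\nu+(1-\kappa)\xi$ lie in one fiber. Their average loss is minimized at $t$, and its derivative there along $e$ is zero. Lemma 2.4 gives

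$$
\kappa\,|\mathbb E_\mu D-\mathbb E_\nu D|\le4\varepsilon+\kappa(\mathbb E_\mu B+\mathbb E_\nu B)+2\mathbb E_\xi B .
$$

For $r\ge2h$ we have $D(y)=-h\Psi(y-t)+B(y)$ and $B(y)\le Ch^2r^{p-2}$. In particular $\mathbb E_\xi B\le Ch^2$. Lemma 2.3 gives $g$ with $|D-g|\le C(\varepsilon+h^2)+B$. Take $g_t=-g/h$. ∎

*Proof of the lower bounds in Theorem 1.1.* Fix an integer $k>p+d$. Since $p$ is not an even integer, $\Psi(xe)=p\operatorname{sgn}(x)|x|^{p-1}$ agrees with no polynomial on $\mathbb Z+\frac12$. So for some $x_0\in\mathbb Z+\frac12$,

$$
c_0:=\sum_{i=0}^k(-1)^i\tbinom ki\Psi((x_0+i)e)\ne0.
$$

For small $\sigma>0$, define $\Delta_zg=\sum_i(-1)^i\binom kig(z+\sigma(x_0+i)e)$. Let $Z$ be the grid of spacing $2(|x_0|+k)\sigma$ inside $\frac12\mathbb B$. Consider the matrix $A_{tz}=\sigma^{1-p}\Delta_zg_t$, indexed by $t,z\in Z$. Since $\Delta_z$ annihilates constants, its rank is at most $n=|\mathcal S|$.

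Let $h\le\sigma/4$. For $z\ne t$ put $u=\|z-t\|/\sigma$. Lemma 3.3 and the bound on the $k$th derivative of $\Psi$ give

$$
\begin{aligned}
|A_{tt}-c_0|&\le C\big(\sigma^{1-p}(\varepsilon/h+h)+h/\sigma\big),\\
|A_{tz}|&\le C\big(u^{p-1-k}+\sigma^{1-p}(\varepsilon/h+h)+(h/\sigma)u^{p-2}\big).
\end{aligned}
$$

Define

$$
T=\begin{cases}\sigma^{-2}&d+2p<4,\\ \sigma^{-2}\log(1/\sigma)&d+2p=4,\\ \sigma^{2-2p-d}&d+2p>4.\end{cases}
$$

Then $T\ge\max(\sigma^{-2},\sigma^{2-2p-d})$ and $\sigma^{-2}\sum_{z\ne t}u^{2p-4}=O(T)$. Take $h=c/\sqrt T$ for a small constant $c$, and suppose that

$$
\varepsilon\le c^2\sigma^{p-1+d/2}/\sqrt T. \tag{6}
$$

Then $|A_{tt}-c_0|\le|c_0|/2$, and every row of $A$ has Euclidean norm $O(1)$. Hence

$$
n\ge\operatorname{rank}A\ge\frac{(\operatorname{tr}A)^2}{\|A\|_F^2}=\Omega(\sigma^{-d}).
$$

In the three cases, the right side of (6) has order $\sigma^{p+d/2}$, $\sigma^2/\sqrt{\log(1/\sigma)}$ and $\sigma^{d+2p-2}$ respectively. Choosing $\sigma$ to give equality proves the lower bounds on $\mathrm{suff}_\varepsilon$.

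For $\dim_\varepsilon$, repeat the argument with $\|\cdot\|^p$ in place of $\Psi$, with uniform approximants $g_t$, and with $A_{tz}=\sigma^{-p}\Delta_zg_t$. The diagonal error is $O(\varepsilon\sigma^{-p})$ and the other entries are $O(u^{p-k}+\varepsilon\sigma^{-p})$. So the rank is $\Omega(\sigma^{-d})$ when $\varepsilon=c\sigma^{p+d/2}$. ∎

For the dependence on $d$ we use the following theorem.

**Theorem 3.4 ([Alo09]).** *Let $A$ be an $N\times N$ real matrix with $|A_{ii}|\ge1/2$ and $|A_{ij}|\le\gamma$ for $i\ne j$, where $1/(2\sqrt N)\le\gamma<1/4$. Then $\operatorname{rank}A=\Omega\big(\log N/(\gamma^2\log(1/\gamma))\big)$.*

*Proof of the lower bound in Theorem 1.2.* All constants here are absolute. Suppose first that $2^d\ge1/\varepsilon$. Let $Z$ be a maximal $\frac14$-separated subset of $\frac12\mathbb B$, so that $|Z|\ge2^d$. Apply Lemma 3.3 with $p=1$ and $h=\sqrt\varepsilon$. For $\sigma=C_1\sqrt\varepsilon$ with $C_1$ large, put

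$$
A_{tz}=\tfrac12\big(g_t(z+\sigma e)-g_t(z-\sigma e)\big).
$$

The diagonal entries are $1\pm O(\sqrt\varepsilon+1/C_1)$. The other entries are $O(\sqrt\varepsilon)$, because $\|\nabla\Psi\|=O(1)$ outside $\frac18\mathbb B$. Theorem 3.4 gives $n=\Omega(d/(\varepsilon\log(1/\varepsilon)))$.

If $2^d<1/\varepsilon$, restrict the labels to a plane through the origin. Projecting an action onto this plane does not increase its loss. The case $d=2$, $p=1$ of (6) gives $n=\Omega(\varepsilon^{-1}\log^{-1/2}(1/\varepsilon))$. This suffices, since $d<\log_2(1/\varepsilon)$. ∎

## 4 The geometric median

Throughout this section $\ell=\ell_1$, and all constants are absolute.

**Proposition 4.1.** *Let $d\ge2$ and $0<\delta\le\varepsilon\le1/10$. There is a family $\mathcal S$ of $(d/\varepsilon)\log^{O(1)}(d/\delta)$ statistics such that, for all $t,t'\in\mathbb B$, some $g\in V_{\mathcal S}$ satisfies*

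$$
|D(y)-g(y)|\le O(\delta)+\varepsilon\big(\|y-t\|+\|y-t'\|\big)+J(y)/2\qquad\text{for all }y\in\mathbb B .
$$

*Proof of the upper bounds in Theorem 1.2.* In each fiber, choose $\nu$ with $\mathrm{opt}(\nu)$ within $\delta$ of the infimum over the fiber, and output an optimal action for $\nu$. For any $\mu\sim\nu$, the sum $R$ of the two regrets in Lemma 2.6 satisfies

$$
R\le O(\delta)+2\varepsilon\big(2\,\mathrm{opt}(\mu)+2\,\mathrm{opt}(\nu)+R\big).
$$

Hence $R\le10\varepsilon\,\mathrm{opt}(\mu)+O(\delta)$. Now rescale $\varepsilon$ and $\delta$. The additive bound follows because $\mathrm{opt}(\mu)\le1$. ∎

### 4.1 Constructing the statistics

We may assume that $\delta$ is a power of two. Let $\mathcal N\subset\mathbb B$ be a $\delta$-net of size at most $(3/\delta)^d$. It suffices to prove Proposition 4.1 for $t,t',y\in\mathcal N$ with $t\ne t'$. Indeed, we can evaluate the statistics at a nearest net point, and rounding changes $D$, $J$ and the distances by $O(\delta)$.

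Put

$$
\Lambda=C_0\log(d/\delta),\qquad L=d\Lambda,\qquad K=\Lambda^{C_1}.
$$

We choose the constant $C_1$ large, and then $C_0$ large. The notation $\lesssim$ hides a power of $\Lambda$ whose exponent depends on neither constant. A quantity is *negligible* if it is $\lesssim\delta^{-O(1)}e^{-\Omega(\Lambda^2)}$.

A *scale* is a power of two $\sigma\in[\delta,1/\delta]$. A *slope* is a power of two $\alpha\in(\sqrt\varepsilon/2,1]$. Consider each triple $(\sigma,\alpha,q)$, where $q\in[1,\Lambda^4/\sqrt\varepsilon]$ is also a power of two, and set $P=q\alpha\sigma$. For this triple, draw $\lceil KL/(\varepsilon q)\rceil$ independent pairs $(\theta,\omega)$, with $\theta\sim N(0,I_d)$ and $\omega$ independent and uniform on $[0,1]$. For each pair, include the real and imaginary parts of

$$
y\mapsto\exp\big(2\pi i(j+\omega)\langle\theta,y\rangle/P\big),\qquad j\in\mathbb Z,\ |j|\le\Lambda q. \tag{7}
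$$

The number of statistics is $\lesssim KL/\varepsilon$, as required.

### 4.2 From the norm to one-dimensional bumps

Fix $t,t'$, and write $t'=t+he$ with $h>0$ and $\|e\|=1$. For a vector $\theta$, write $\theta=\theta_ee+\theta_\perp$ with $\theta_\perp\perp e$, and put

$$
Y=\langle\theta,y-t\rangle/\theta_e .
$$

Let $\mathbb E^*$ denote expectation when $\theta_\perp$ is standard Gaussian in $e^\perp$ and, independently, $\theta_e$ has density $xe^{-x^2/2}$ on $(0,\infty)$. The identity $\|z\|=\sqrt{\pi/2}\,\mathbb E|\langle\theta,z\rangle|$ for Gaussian $\theta$ becomes $\|y-t-\tau e\|=\mathbb E^*|Y-\tau|$. Thus

$$
D(y)=\mathbb E^*\big[\,|Y-h|-|Y|\,\big].
$$

**Splitting by slope.** Let $I_\alpha=[\alpha,2\alpha)$ for slopes $\alpha<1$, and let $I_1=[1,\Lambda]$. The event $\theta_e\in I_\alpha$ has probability $\pi_\alpha=\Theta(\alpha^2)$. Write $\mathbb E_\alpha$ for expectation conditioned on it. The values of $\theta_e$ outside all these intervals have probability at most $\varepsilon/2+e^{-\Lambda^2/2}$. Discarding them changes $D$ by at most $\varepsilon h/2$ plus a negligible amount.

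**Splitting by scale.** We have $|Y|=\sqrt{2/\pi}\int_0^\infty(1-e^{-Y^2/2\tau^2})\,d\tau$. Put $\Gamma_\sigma(Y)=\sqrt{2/\pi}\int_\sigma^{2\sigma}e^{-Y^2/2\tau^2}d\tau$. Summing over scales,

$$
\Big|\,|Y-h|-|Y|-\sum_\sigma\big(\Gamma_\sigma(Y)-\Gamma_\sigma(Y-h)\big)\Big|\le\delta+\delta h(|Y|+h).
$$

The right side has expectation $O(\delta)$.

For $\sigma\ge h$, treat $f=\Gamma_\sigma-\Gamma_\sigma(\cdot-h)$ as one *bump*. For $\sigma<h$, treat the two terms separately. The first is the bump $f=\Gamma_\sigma$. The second is the same bump with base point $t'$, since $Y-h=\langle\theta,y-t'\rangle/\theta_e$, and it is handled identically. With $A=\min(h,\sigma)$, every bump satisfies

$$
|f^{(i)}(Y)|\le CA\sigma^{-i}e^{-|Y|/\sigma}\quad(i=0,1,2),\qquad |\hat f(\zeta)|\le C\sigma^2e^{-\sigma^2\zeta^2/2}, \tag{8}
$$

where $\hat f(\zeta)=\int f(Y)e^{-i\zeta Y}dY$. It remains to approximate $O(\Lambda^2)$ terms of the form $\pi_\alpha\mathbb E_\alpha f(Y)$.

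### 4.3 Approximating one bump

Fix $f$ and $\alpha$. Let $q$ be the least power of two that is at least $\Lambda^3(1+A/(\sigma\sqrt\varepsilon))$. We use the samples of the triple $(\sigma,\alpha,q)$. Its period satisfies

$$
\alpha A/\sqrt\varepsilon\le P\lesssim\alpha(\sigma+A/\sqrt\varepsilon). \tag{9}
$$

**Selecting directions.** Discard the samples with $\theta_e\notin I_\alpha$, and keep each remaining one with probability $\theta_e/\sup I_\alpha$. A sample survives with probability $\pi_\alpha/(\sqrt{2\pi}\sup I_\alpha)\gtrsim\alpha$. Conditioned on their number $M$, the survivors are independent, with the law defining $\mathbb E_\alpha$ and with uniform $\omega$. By the Chernoff bound, except with probability $e^{-L}$,

$$
\frac LM\lesssim\frac{\varepsilon q}{K\alpha}=\frac{\varepsilon P}{K\alpha^2\sigma},\qquad\text{and in particular}\qquad\frac LM\lesssim\frac1K . \tag{10}
$$

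We condition on such an $M$.

**Balancing the weights.** Let $w_i=\theta_{i,\perp}/\theta_{i,e}$ for the survivors. Except with probability $O(e^{-L})$, there are weights $\lambda\in\mathbb R^M$ with

$$
\sum_i\lambda_i=1,\qquad\sum_i\lambda_iw_i=0,\qquad\|\lambda-\mathbf 1/M\|_2\lesssim\sqrt L/M. \tag{11}
$$

To see this, let $W$ be the $M\times(d-1)$ matrix with rows $w_i$, and condition on the $\theta_{i,e}$. An $M\times(d-1)$ standard Gaussian matrix has least singular value at least $\sqrt M-\sqrt d-\sqrt{2L}$, except with probability $e^{-L}$ [DS01]. So the least singular value of $W$ is $\gtrsim\sqrt M/\alpha$. The mean of the $w_i$ is a centered Gaussian with covariance at most $I/(M\alpha^2)$. Its norm is therefore at most $3\sqrt{L/M}/\alpha$, except with probability $e^{-L}$.

The projection $v$ of $\mathbf 1/M$ onto the column space of $W$ thus has $\|v\|_2\lesssim\sqrt L/M$. By (10), $|\langle\mathbf 1,v\rangle|\le1/2$. The vector $\lambda=(\mathbf 1/M-v)/(1-\langle\mathbf 1,v\rangle)$ satisfies (11). It also satisfies $\|\lambda\|_1\le2$.

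**The approximant.** For a survivor $(\theta,\omega)$, define the function of $y$

$$
\tilde f=\sum_{k\in\mathbb Z}\cos(2\pi k\omega)\,f(Y-kP/\theta_e).
$$

By Poisson summation,

$$
\tilde f=\operatorname{Re}\frac{\theta_e}P\sum_{j\in\mathbb Z}\hat f\Big(\frac{2\pi(j+\omega)\theta_e}P\Big)\exp\big(2\pi i(j+\omega)\langle\theta,y-t\rangle/P\big).
$$

Since $\sigma\theta_e/P\ge1/q$, the terms with $|j|>\Lambda q$ have negligible sum by (8). The other terms lie in the span of (7). Hence

$$
g=\pi_\alpha\sum_i\lambda_i\tilde f_i
$$

is negligibly far from an element of $V_{\mathcal S}$. Note that neither the selection nor the weights depend on $y$.

### 4.4 Bounding the error

Fix $y$, and write $y-t=xe+z$ with $z\perp e$. Put

$$
r=\|y-t\|,\qquad\rho=\|z\|,\qquad X=r+\sigma,\qquad u=\frac{\rho}{\alpha X}.
$$

Then $Y-x=\langle\theta_\perp,z\rangle/\theta_e=\rho G/\theta_e$, where $G$ is standard normal and independent of $\theta_e$. Define $\Xi=\Xi_0+\Xi_1$ by

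$$
\Xi_0=\begin{cases}f(Y)-f(x)-f'(x)(Y-x)&u\le1/2,\\ f(Y)&u>1/2,\end{cases}\qquad\quad\Xi_1=\tilde f-f(Y).
$$

Averaging over $\omega$ gives $\mathbb E_\alpha\Xi_1=0$. By (11), the weights integrate affine functions of $Y$ exactly. Therefore

$$
g(y)-\pi_\alpha\mathbb E_\alpha f(Y)=\pi_\alpha\Big(\sum_i\lambda_i\Xi^{(i)}-\mathbb E_\alpha\Xi\Big), \tag{12}
$$

where $\Xi^{(i)}$ is the value of $\Xi$ at the $i$th survivor.

**Lemma 4.2.** *Up to negligible additive terms,*

$$
|\Xi|\lesssim A(u+r/P)(1+|G|),\qquad\mathbb E_\alpha\Xi^2\lesssim A^2\sigma\big(u^3/X+r^2/P^3\big).
$$

*Proof.* We first treat $\Xi_0$, which is zero if $\rho=0$. Let $\rho>0$. Given $\theta_e$, the variable $Y-x$ is a centered normal with standard deviation at most $uX$. Its density outside $[-X/4,X/4]$ is at most $C\min(1,u^4)/X$. Since $\int f^2\le CA^2\sigma$,

$$
\mathbb E_\alpha\big[f(Y)^2\,\mathbf 1[|Y-x|>X/4]\big]\le CA^2(\sigma/X)\min(1,u^4). \tag{13}
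$$

If $\rho\le X/2$, then $|x|+\sigma\ge X/2$. In that case (8) gives

$$
|f^{(i)}(x')|\le CA\sigma X^{-i-1}\qquad\text{for }|x'-x|\le X/4\text{ and }i=0,1,2. \tag{14}
$$

Suppose $u\le1/2$, which implies $\rho\le X/2$. Use Taylor's theorem when $|Y-x|\le X/4$, and the triangle inequality otherwise. With (14) and $|Y-x|\le uX|G|$, this gives

$$
|\Xi_0|\le CA(\sigma/X)\min(u|G|,u^2G^2)+|f(Y)|\,\mathbf 1[|Y-x|>X/4].
$$

The indicator is at most $4u|G|$. So $|\Xi_0|\le CAu|G|$, and by (13), $\mathbb E_\alpha\Xi_0^2\le CA^2\sigma u^4/X$.

Suppose $u>1/2$. Then $|\Xi_0|\le CA\le 2CAu$, and it suffices to show $\mathbb E_\alpha f(Y)^2\lesssim A^2\sigma/X$. If $\rho\le X/2$, this follows from (13) and (14). Otherwise it holds because the density of $Y$ is at most $\Lambda/\rho$.

We now treat $\Xi_1$. Put $a=\langle\theta,y-t\rangle$. Let $\mathcal E$ be the event that $a$ lies within $\tau=\Lambda^3\alpha\sigma/4\le P/4$ of a nonzero multiple of $P$. Since $\sigma\theta_e\le\Lambda\alpha\sigma$, (8) shows that $|\Xi_1|\le CA$ always, and that $\Xi_1$ is negligible outside $\mathcal E$.

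On $\mathcal E$ we have $P/2\le|a|\le r(\Lambda+|G|)$. This proves the pointwise bound. It also shows that $\mathcal E$ has negligible probability if $r\le P/(4\Lambda)$.

For larger $r$, it suffices to show $\Pr[\mathcal E]\lesssim\sigma/P$. When $\theta$ is standard Gaussian, $a$ has a symmetric unimodal density. Comparing $[kP-\tau,kP+\tau]$ with $[kP-\frac{3P}4,kP-\frac P4]$ for each $k\ge1$ shows that $\mathcal E$ then has probability at most $4\tau/P$. The law of a survivor has density $\lesssim1/\alpha$ with respect to the Gaussian law. So $\Pr[\mathcal E]\lesssim\sigma/P$. ∎

The following form of Bernstein's inequality is proved in Appendix A.

**Lemma 4.3.** *Let $(\Xi^{(i)},G_i)$, $i\le M$, be independent copies of $(\Xi,G)$. Suppose that $G$ is standard normal, $|\Xi|\le b(1+|G|)$, $\mathbb E\Xi^2\le v$, and $M\le Le^{\Lambda^2/4}$. Except with probability $O(e^{-L})$, every $\lambda$ with $\|\lambda-\mathbf 1/M\|_2\lesssim\sqrt L/M$ satisfies*

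$$
\Big|\sum_i\lambda_i\Xi^{(i)}-\mathbb E\Xi\Big|\lesssim\sqrt{vL/M}+bL/M .
$$

**Putting the bumps together.**

*Proof of Proposition 4.1.* Lemma 4.3 applies, since $M\le2KL/\varepsilon\le Le^{\Lambda^2/4}$. Combine it with (10), Lemma 4.2, $\pi_\alpha=O(\alpha^2)$ and $A\le\sigma$. Up to a negligible term, the absolute value of (12) is

$$
\lesssim K^{-1/2}\Big(\alpha A\sqrt{\varepsilon Pu^3/X}+\alpha A\sqrt\varepsilon\,r/P+\varepsilon Pu+\varepsilon r\Big).
$$

Put $J_1=A^2\rho^2/X^3$ and $J_2=\sqrt\varepsilon A\rho/X$. We bound the first three terms using (9) and $\alpha u=\rho/X$.

- The square of the first is $\lesssim A^2\rho^3(\varepsilon\sigma+\sqrt\varepsilon A)/X^4\le J_2^2+J_1J_2$.
- The second is at most $\varepsilon r$.
- The third is $\lesssim(\varepsilon\sigma+\sqrt\varepsilon A)\rho/X\le\varepsilon r+J_2$.

So the error is $\lesssim K^{-1/2}(J_1+J_2+\varepsilon r)$.

If $\rho=0$, then $J_1=J_2=0$. If $\rho>0$, then

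$$
J(y)=\int_0^h\min(\tau,h-\tau)\frac{\rho^2}{\|y-t-\tau e\|^3}\,d\tau\ge\frac{\min(h,r)^2\rho^2}{64r^3},
$$

by restricting the integral to $\tau\le\min(h,r)/2$. Since $A/X\le\min(h,r)/r$ and $X\ge r$, we get $J_1\le64J$ and $J_2^2\le64\varepsilon rJ$. Up to a negligible term, the error for one bump and one slope is therefore

$$
\lesssim K^{-1/2}\big(J(y)+\varepsilon\|y-t\|\big).
$$

As $J$ is symmetric in $t$ and $t'$, bumps based at $t'$ obey the same bound with $\|y-t'\|$.

Sum over the $O(\Lambda^2)$ terms. For large $C_1$ and $C_0$, the total error is at most $J/2+\frac\varepsilon2(\|y-t\|+\|y-t'\|)+\delta$. Section 4.2 discarded a further $\varepsilon h/2+O(\delta)$, and $h\le\|y-t\|+\|y-t'\|$. This gives the stated bound.

Over all $t,t',y\in\mathcal N$, the probability of any failure is at most $O(\Lambda^2)(3/\delta)^{3d}e^{-L}<1$. So some choice of the statistics works. ∎

## 5 Omniprediction from sufficient statistics

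Let $(x,y)$ be drawn from a distribution on $\mathcal X\times\mathcal Y$, and let $\mathcal C$ be a class of measurable hypotheses $c:\mathcal X\to\mathcal A$. A predictor $\hat s:\mathcal X\to\mathbb R^n$ is an *$(\mathcal L,\mathcal C,\varepsilon)$-omnipredictor* if, for each $\ell\in\mathcal L$, some post-processing of $\hat s(x)$ has expected loss within $\varepsilon$ of every $c\in\mathcal C$ [GKRSW22, GORSS24]. Uniform approximation is not needed for this guarantee.

**Theorem 5.1.** *Let $\mathcal S$ be a family of $n$ statistics that is $\varepsilon$-sufficient for $\mathcal L$, where $0<\varepsilon\le1$ and the losses take values in $[0,1]$ on $\mathcal Y\times\mathcal A$. There is a family $s$ of at most $n$ statistics, with values in $[-1,1]$ and the same span $V_{\mathcal S}$, with the following property. Every predictor $\hat s$ with finite range that satisfies*

$$
\mathbb E\,\big\|\mathbb E[s(y)\mid\hat s(x),c(x)]-\hat s(x)\big\|_\infty\le\frac{\varepsilon^2}{4n}\qquad\text{for all }c\in\mathcal C \tag{15}
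$$

*is an $(\mathcal L,\mathcal C,4\varepsilon)$-omnipredictor.*

*Conversely, let $\mathcal L$ consist of convex losses. Suppose the exact predictor $\mathbb E[s(y)\mid x]$ is an $(\mathcal L,\mathcal C,\varepsilon)$-omnipredictor for every finite $\mathcal X$, every distribution and every $\mathcal C$. Then $s$ is $\varepsilon$-sufficient.*

*Proof.* We may assume that $1,s_1,\dots,s_n$ are linearly independent. Choose $n+1$ labels whose statistics span a simplex of more than half the supremal volume. By Cramer's rule, the barycentric coordinates of every $s(y)$ in this simplex lie in $[-2,2]$. Take $n$ of these coordinates, divided by two, as the new statistics. The possible values of $\mathbb E_\xi s$ now include the cube $[0,\frac1{2n}]^n$. Let $v_0$ be its center.

On prediction $v$, take the action $k_\ell((1-\varepsilon)v+\varepsilon v_0)$. If $\|\mathbb E_\mu s-v\|_\infty\le\varepsilon/(4n)$, then some mixture $(1-\varepsilon)\mu+\varepsilon\xi$ has statistics exactly $(1-\varepsilon)v+\varepsilon v_0$. The action is $\varepsilon$-optimal for this mixture, and hence $3\varepsilon$-optimal for $\mu$. Apply this to the law of $y$ given $(\hat s(x),c(x))$. By (15) and Markov's inequality, the required closeness fails with probability at most $\varepsilon$.

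For the converse, take $\mu_0,\dots,\mu_d$ in one fiber. Let $x=i$ with probability $\lambda_i$, let $y\sim\mu_x$, and let $\mathcal C$ contain all functions. The exact predictor is constant, so $\min_t\sum_i\lambda_i\,\mathrm{reg}(\mu_i,t)\le\varepsilon$. Conclude by the minimax and Helly argument that follows (1). ∎

Condition (15) is a form of multicalibration [HKRR18]. It is stronger than the calibrated multiaccuracy used in [GORSS24].

## 6 Further related work

**Sufficient statistics and omniprediction.** The closest work is [GORSS24]. Lu, Roth and Shi [LRS25] extend its uniform bases to vector labels and obtain omnipredictors with polynomial sample complexity in fixed dimension. Bateni et al. [BHHJT26] minimize a different resource, the number of linear scores of the *features* used by an omnipredictor.

**Decisions from linear information.** Exact notions of dimension for a decision problem include convex calibration dimension [RA16], elicitation complexity [FK21], and decision-sufficient measurements for linear programs [YAO26]. Compressive statistical learning [GBKT21] bounds the excess risk of learning from generalized moments, relative to a model class of distributions. Megow, Stein and Verschae [MSV26] bound the size of linear sketches for a distributionally robust search problem. For the geometric median, see [BIPRW16] for linear sketches and [CKP26] for uniform sampling.

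**Approximate rank and widths.** The factor $n^{-1/2}$ in our approximation bounds goes back to the theory of Kolmogorov widths, as does the division of a dimension budget among dyadic scales; see [Kas77, Pin85]. Lemma 3.1 is a variant of the polynomial construction in [DeV07]. Taking finite differences to expose a perturbed identity matrix is the lower-bound method of [GORSS24].

**Curvature and sampling.** Absorbing estimation error into curvature is a familiar source of fast statistical rates, as in [LRS15]. Carmon, Livni and Yehudayoff [CLY24] use Bregman divergences to show that convex empirical risk minimization needs $\tilde O(d/\varepsilon+1/\varepsilon^2)$ samples, fewer than uniform convergence does. Theorem 1.3 shows that, for sufficient statistics, this allowance also gives a necessary condition. The construction of Section 4 draws on random Fourier features [RR07] and multilevel Monte Carlo [Gil08].

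## A Proof of Lemma 4.3

Let $U=\Xi\,\mathbf 1[|G|\le\Lambda]$, so that $|U|\le2b\Lambda$. Apply Bernstein's inequality to $U$ and to $U^2$. Except with probability $O(e^{-L})$,

$$
\Big|\frac1M\sum_iU_i-\mathbb EU\Big|\lesssim\sqrt{vL/M}+bL/M,\qquad\sum_iU_i^2\lesssim Mv+b^2L. \tag{16}
$$

Let $Z=G^2\,\mathbf 1[|G|>\Lambda]$. Since $\Lambda\ge2$, we have

$$
\mathbb Ee^{Z/4}\le1+e^{-\Lambda^2/4}\le1+L/M.
$$

Hence $\mathbb EZ\le4L/M$. By Markov's inequality, $\sum_iZ_i\le8L$ except with probability $e^{-L}$. Also $|\Xi-U|\le bZ$ and $(\Xi-U)^2\le4b^2Z$. It follows that (16) holds with $\Xi$ in place of $U$.

Finally, by Cauchy–Schwarz,

$$
\Big|\sum_i\Big(\lambda_i-\frac1M\Big)\Xi^{(i)}\Big|\lesssim\frac{\sqrt L}M\sqrt{Mv+b^2L}\le\sqrt{vL/M}+bL/M .
$$

Adding this to the first bound in (16) proves the lemma. ∎
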